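\documentclass[letterpaper,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\longthmtitle}[1]{\mbox{}\textup{\textsl{(#1):}}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Pbhat}{\widehat{\Pb}_N}
\newcommand{\MM}{\mathcal{M}^\theta_N}
\newcommand{\data}{\widehat{\xi}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\CVaR}{\operatorname{CVaR}^{\Pb}_{1-\alpha}}
\newcommand{\Mst}{M^\star}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}
\allowdisplaybreaks

\title{Scenario Complexity of Wasserstein Chance Constraints Concave in the Uncertainty: \\ Sharp Exponents at Small Risk Levels}
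\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A chance constraint with risk level $\alpha$ over a $p$-Wasserstein ball of radius $\theta$ holds whenever a $1$-Lipschitz constraint function is satisfied with margin $\rho=\theta/\alpha^{1/p}$ at every sample. We ask how few scenarios can replace the samples when the margin is raised to $\Delta>\rho$ and the scenarios may be placed freely. We take samples in the Euclidean unit ball, a convex support containing the ball of radius $1+\rho$, and the worst case over all dimensions and sample sizes. Our main result is a lower bound for constraint functions concave in the uncertainty. Fix $\theta>0$, $p\ge1$ and an integer $k\ge1$, and let $\alpha\to0$. At $\Delta^2=\rho^2+1/k+1/\ln(1/\alpha)$, the number of scenarios needed is $\theta^2\alpha^{-k-2/p}$ up to powers of $\ln(1/\alpha)$, and random averages of $k$ samples attain it. If instead $\Delta^2-\rho^2\to0$, the logarithm of this number is $(1+o(1))\ln(1/\alpha)/(\Delta^2-\rho^2)$. The lower bound holds for the exact chance constraint, even with two decision variables and scenarios tailored to the constraint function. The upper bound also certifies the CVaR approximation.
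\end{abstract}

\section{Introduction}

Scenario programs replace a probabilistic constraint by finitely many deterministic ones. They preserve convexity in the decision, and they access the constraint function only at the chosen scenarios. The classical guarantees for sampled programs hold with high probability, for a number of scenarios that grows with the number of decision variables~\cite{calafiore,luedtke,erdogan}.

For distributionally robust chance constrained programs (DRCCPs) over Wasserstein balls, there is a deterministic guarantee. Hota, Cherukuri and Lygeros~\cite[Lemma V.8, Proposition V.9]{hota} consider a $1$-Wasserstein ball of radius $\theta$ and a constraint function that is convex and $L_F$-Lipschitz in the uncertainty. They show that a decision satisfying all $N$ sampled constraints with margin $\theta L_F/\alpha$ is feasible for the DRCCP and for its conditional value-at-risk (CVaR) approximation. Xie~\cite{xie} obtained this independently for affine constraints, whose reformulations and approximations are also studied in~\cite{chen,chen2}. The inclusion uses only Lipschitz continuity. It therefore applies as well to constraints concave in the uncertainty, for which~\cite{hota} solves a semi-infinite program. We study how far the inclusion can be improved, by asking how many of the $N$ scenarios can be saved in exchange for a larger margin.

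The closest earlier work on this question is geometric. For $\theta=0$ and concave constraints, a valid scenario set with margin $\delta$ is essentially an approximate weak net~\cite{alon}: it comes within distance $\delta$ of every convex set that contains more than $\alpha N$ samples. Adiprasito, B\'ar\'any, Mustafa and Terpai~\cite{abmt} constructed such nets with size independent of the dimension. Har-Peled and Robson~\cite{harpeled} reduced the size to $2\alpha^{-O(1/\delta^2)}$. On the negative side, Matou\v{s}ek~\cite{matousek} showed that exact weak nets in $\Rb^m$ can require $e^{\Omega(\sqrt m)}$ points, and Ivanov and Kadets~\cite{ivanov} ruled out dimension-free nets of small radius in Banach spaces of trivial type. None of these results involves an ambiguity set. We find that a positive radius changes the answer. At excess margins $\delta$ of order $\alpha/\theta$, the exponent $1/\delta^2$ diverges as $\alpha\to0$, whereas the true number of scenarios is polynomial in $1/\alpha$.

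\noindent{\bf Summary of contributions:} We work with $1$-Lipschitz constraints and samples in the Euclidean unit ball (Assumption~\ref{ass:main}). Let $\rho=\theta/\alpha^{1/p}$, and let $\Delta=\rho+\delta$ be the margin. Theorem~\ref{thm:lower}, our main result, bounds from below the size of every valid scenario set for constraints concave in the uncertainty. The hard data are a large uniform sample from a sphere of dimension $O(\delta^{-2}\ln(1/\alpha))$. Theorem~\ref{thm:upper} gives an upper bound by averaging samples. For fixed $\theta>0$ and $\alpha\to0$, the two results determine the worst-case number of scenarios up to polylogarithmic factors at margins just above $(\rho^2+1/k)^{1/2}$, for every integer $k\ge1$. They also give its logarithm, with the exact leading constant, when $\Delta^2-\rho^2\to0$ (Theorem~\ref{thm:sharp}). Between those margins the exponents of $1/\alpha$ can differ by up to one, and the bounds do not match when $\rho$ is small. We also treat constraints affine or convex in the uncertainty by short arguments. In the convex case, order $N$ scenarios can be necessary for every fixed $\delta<1$.

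The upper bound combines Maurey's averaging argument~\cite{pisier}, which also underlies~\cite{abmt,harpeled}, with a standard margin bound. The lower bound borrows the idea of trimming a spherical cap from~\cite{matousek}, and the use of \v{S}id\'ak's inequality from Gluskin~\cite{gluskin}. Its new step is a family of tilted separating hyperplanes that accounts for the transport of mass without losing the leading constant.

\noindent{\bf Notation:} The norm $\norm{\cdot}$ is Euclidean, $\mathbb B$ is the closed unit ball, and $e_i$ are the coordinate vectors. The uniform probability measure on the unit sphere of $\Rb^m$ is $\sigma$, and $\bar\Phi$ is the standard normal tail function. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $\ell:=\ln(1/\alpha)$.

\section{Technical Preliminaries}

\subsection{Wasserstein Chance Constraints}

Fix $\alpha\in(0,1)$, $\theta\ge0$ and $p\in[1,\infty)$, and set $\rho:=\theta/\alpha^{1/p}$. The following holds throughout.

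\begin{assumption}\longthmtitle{Normalization}\label{ass:main}
The samples $\data_1,\dots,\data_N$ lie in $\mathbb B\subset\Rb^m$. The support $\Xi\subseteq\Rb^m$ is closed and convex, and contains $(1+\rho)\mathbb B$. For each decision $x\in X\subseteq\Rb^n$, the function $F(x,\cdot)$ is $1$-Lipschitz on $\Xi$.
\end{assumption}

Other data radii and Lipschitz constants are handled by scaling. Let $\Pbhat$ be the empirical distribution, and let $\MM$ consist of the distributions on $\Xi$ within $p$-Wasserstein distance $\theta$ of it. With $f=F(x,\cdot)$, the chance constraint and its CVaR approximation are
\begin{align}
\sup_{\Pb\in\MM}\Pb(f>0)&\le\alpha,\label{eq:dcp}\\
\sup_{\Pb\in\MM}\CVaR(f)&\le0.\label{eq:cdcp}
\end{align}
Here $\CVaR(f)$ is the maximum of $\Eb_\Pb[\phi f]$ over densities $\phi$ with $0\le\phi\le1/\alpha$, and~\eqref{eq:cdcp} implies~\eqref{eq:dcp}~\cite{shapiro}. The next elementary lemma explains the role of $\rho$.

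\begin{lemma}\longthmtitle{Transport of mass $\alpha$}\label{lem:transport}
Let $f$ be $1$-Lipschitz.
\begin{enumerate}
\item For each $\Pb\in\MM$ there is a random pair $(\xi,\zeta)$ in $\Xi\times\Xi$ such that the law of $\xi$ is at most $\Pbhat/\alpha$, $\Eb\norm{\zeta-\xi}\le\rho$, and $\Eb f(\zeta)=\CVaR(f)$.
\item Suppose that, for more than $\alpha N$ indices $i$, there is $v_i\in\rho\mathbb B$ with $f(\data_i+v_i)>0$. Then~\eqref{eq:dcp} fails.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), reweight an optimal coupling of $\Pbhat$ and $\Pb$ by the maximizing density $\phi(\zeta)$. The reweighted pair satisfies $\Eb\norm{\zeta-\xi}^p\le\theta^p/\alpha=\rho^p$, and the three claims follow.

For (ii), choose $\lambda<1$ so close to one that $f(\data_i+\lambda v_i)>0$ for these indices and their total mass is at least $\alpha\lambda^{-p}$. Moving mass $\alpha\lambda^{-p}>\alpha$ along the vectors $\lambda v_i$ costs at most $\alpha\rho^p=\theta^p$.
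\end{proof}

\subsection{Probabilistic Tools}

Let $g$ be a standard Gaussian vector in $\Rb^m$. For unit vectors $u,u_1,\dots,u_M$, $t\ge0$ and $\epsilon\in(0,1)$, we have
\begin{align}
\sigma(\ip u\xi>t)&\le e^{-mt^2/2},\label{eq:cap}\\
\Pr\bigl(\max\nolimits_j|\ip{u_j}g|\le t\bigr)&\ge(1-e^{-t^2/2})^M,\label{eq:sidak}\\
\Pr\bigl(\norm g\le(1-\epsilon)\sqrt m\bigr)&\le e^{-\epsilon^2m}.\label{eq:chi}
\end{align}
The first is the usual cap estimate~\cite{ball}. The second is \v{S}id\'ak's inequality~\cite{sidak} combined with $2\bar\Phi(t)\le e^{-t^2/2}$. The third follows from the Chernoff bound $\Pr(\norm g^2\le am)\le(ae^{1-a})^{m/2}$ for $0<a<1$.

We also use the dual Sudakov inequality~\cite{pajor}. It states that, for every seminorm $\norm\cdot_*$, the set $\mathbb B$ is covered by at most $2\exp(C(\Eb\norm g_*)^2/\gamma^2)$ balls of $\norm\cdot_*$-radius $\gamma$. The following is an integrated form of the classical margin bound~\cite{shawe,zhang}. We include a proof for completeness.

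\begin{lemma}\longthmtitle{Margin bound}\label{lem:margin}
There is an absolute constant $C_0$ with the following property. Let $w_1,\dots,w_M$, $M\ge2$, be independent draws from a finitely supported distribution $\nu$ on a Euclidean unit ball. With probability at least $1-1/M$,
\[
\Eb_{\nu'}\ip vw\le\max_j\ip v{w_j}+C_0\norm v\sqrt{\frac{\ln M}{qM}}
\]
for all vectors $v$, all $q\in(0,1]$, and all distributions $\nu'\le\nu/q$.
\end{lemma}
\begin{proof}
For a unit vector $v$, define
\[
T(v,\gamma):=\nu\bigl(\ip vw>\max\nolimits_{j\le M}\ip v{w_j}+\gamma\bigr).
\]
Fix $\gamma\in(0,1]$ and an integer $J\ge1$. Suppose that $T(v,\gamma)\ge J/M$ for some $v$, and draw $M$ new points. With conditional probability at least $1/2$, at least $J$ of them fall in the halfspace defining $T(v,\gamma)$.

Now condition on the $2M$ points but not on which half is new. The seminorm $\max_{j\le2M}|\ip\cdot{w_j}|$ has Gaussian mean at most $\sqrt{2\ln(4M)}$. Hence some set $\mathcal U$ with $\ln|\mathcal U|\le C\gamma^{-2}\ln M$ approximates every unit vector within $\gamma/2$ in this seminorm. On the above event, the $J$ largest values of $\ip{v'}{w_j}$ all come from new points for some $v'\in\mathcal U$. For each $v'$ this has probability at most $2^{-J}$. Therefore
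\[
\Pr\bigl(\exists v:\ T(v,\gamma)\ge J/M\bigr)\le2^{1-J}|\mathcal U|.
\]
This is at most $M^{-2}$ for $J=\lceil C\gamma^{-2}\ln M\rceil$ with $C$ large.

Take a union bound over the powers of two in $[1/M,1]$. With probability at least $1-1/M$, we get $T(v,\gamma)\le C\ln M/(M\gamma^2)$ for all $v$ and all $\gamma>0$, since the cases $\gamma\le2/M$ and $\gamma\ge2$ are trivial. On this event, for unit $v$,
\[
\Eb_{\nu'}\ip vw-\max_j\ip v{w_j}\le\int_0^\infty\min\Bigl\{1,\frac{C\ln M}{qM\gamma^2}\Bigr\}d\gamma.
\]
The integral equals $2\sqrt{C\ln M/(qM)}$.
\end{proof}

\section{Safe Scenario Sets and Averaged Samples}

Given a finite set $S\subset\Xi$ and a margin $\Delta$, the robust scenario program minimizes a linear cost over
\[
\{x\in X\mid F(x,s)+\Delta\le0,\ \forall s\in S\}.
\]
We want this set to be an inner approximation of the DRCCP.

\begin{definition}\longthmtitle{Safe scenario set}
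The set $S$ is $\Delta$-safe for a class of $1$-Lipschitz functions on $\Xi$ if every $f$ in the class with $\max_Sf+\Delta\le0$ satisfies~\eqref{eq:dcp}. It is strongly $\Delta$-safe if every such $f$ satisfies~\eqref{eq:cdcp}. We denote by $\Mst(\Delta)$ the least $M$ such that, for all $m$, $N$, samples and supports as in Assumption~\ref{ass:main}, some set of at most $M$ points is $\Delta$-safe for the concave class.
\end{definition}

By Lemma~\ref{lem:transport}(i), the set of all samples is strongly $\rho$-safe for every class. For $p=1$, this is the inclusion of~\cite{hota}. By the same lemma, $\{0\}$ is strongly $(\rho+1)$-safe. The margins of interest thus lie between $\rho$ and $\rho+1$. We describe them by
\[
\delta:=\Delta-\rho>0,\qquad r:=\frac1{\Delta^2-\rho^2}=\frac1{(2\rho+\delta)\delta}.
\]
All our upper bounds give strong safety, and all our lower bounds exclude safety. Each bound on $\Mst$ therefore holds for the CVaR approximation too.

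\begin{theorem}\longthmtitle{Averaged samples are safe}\label{thm:upper}
Let $k\ge1$ and $M\ge2$ be integers. Let $S$ consist of $M$ independent points, each the average of $k$ independent draws from $\Pbhat$. If
\begin{equation}\label{eq:upper}
\Delta^2\ge\rho^2+\frac1k+4C_0(1+\rho)\sqrt{\frac{\ln M}{\alpha^kM}},
\end{equation}
then $S$ is strongly $\Delta$-safe for the concave class with probability at least $1-1/M$.
\end{theorem}
\begin{proof}
Let $\nu$ be the law of one average. Apply Lemma~\ref{lem:margin} to its image under $w(s):=(s,\norm s^2)/\sqrt2$, and assume that the event of that lemma occurs.

Let $f$ be concave and $1$-Lipschitz, with $\CVaR(f)>0$ for some $\Pb\in\MM$. Take $(\xi,\zeta)$ from Lemma~\ref{lem:transport}(i) and put $y:=\Eb\zeta\in\Xi$. Jensen's inequality gives $f(y)>0$ and $\norm{y-\Eb\xi}\le\rho$. Let $\nu'$ be the law of the average of $k$ independent copies of $\xi$. Then $\nu'\le\nu/\alpha^k$, and
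\[
\Eb_{\nu'}\norm{s-y}^2=\norm{\Eb\xi-y}^2+\frac{\Eb\norm{\xi-\Eb\xi}^2}k\le\rho^2+\frac1k.
\]
We have $\norm{s-y}^2=\norm y^2-\ip v{w(s)}$ for $v:=\sqrt2\,(2y,-1)$, and $\norm v\le4(1+\rho)$. Lemma~\ref{lem:margin} and~\eqref{eq:upper} now give a point $s\in S$ with $\norm{s-y}\le\Delta$. Thus $f(s)+\Delta\ge f(y)>0$.
\end{proof}

In particular, whenever $\eta:=\Delta^2-\rho^2-1/k$ is positive,
\begin{equation}\label{eq:count}
\Mst(\Delta)\le CH\ln H,\qquad H:=2+\frac{(1+\rho)^2}{\eta^2\alpha^k}.
\end{equation}
This bound does not depend on $N$, $m$ or $n$.

\begin{remark}\longthmtitle{Threshold for subsampling}
{\rm The case $k=1$ shows that a bounded number of the samples themselves suffices when $\Delta^2>\rho^2+1$. This threshold is exact. Take the samples $e_1,\dots,e_N$ in $\Rb^{N+1}$ and omit more than $\alpha N$ of them. Let $K$ be the convex hull of the omitted samples, translated by $\rho e_{N+1}$. Each retained sample is at distance more than $\sqrt{\rho^2+1}$ from $K$. If $\Delta^2\le\rho^2+1$, then for small $\eta>0$ the function $\eta-\dist(\cdot,K)$ satisfies the scenario constraints, and it violates~\eqref{eq:dcp} by Lemma~\ref{lem:transport}(ii).

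Averages are needed only below this threshold, and they have a cost: a concave constraint can be more restrictive at an average than at the samples. The resulting feasibility set still contains every decision that has margin $\Delta$ on the convex hull of the samples. \hfill$\bullet$}
\end{remark}

\section{Lower Bounds for Several Classes of Constraint Functions}

In this section the scenarios are arbitrary points of $\Xi$. In the first two subsections, $\Pi$ is the orthogonal projection onto the orthogonal complement of the span of $S$.

\subsection{$F$ Convex in Uncertainty}

For the class in which~\cite{hota} states the inclusion, almost no reduction is possible.

\begin{proposition}\longthmtitle{Convex constraints}\label{prop:convex}
Let $\delta<1$. For the samples $e_1,\dots,e_N\in\Rb^N$, every $\Delta$-safe set for the convex class has at least $(1-\alpha)(1-\delta^2)N$ points.
\end{proposition}
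\begin{proof}
The function $f(\xi):=\norm{\Pi\xi}-\Delta$ equals $-\Delta$ on $S$. If $\norm{\Pi e_i}>\delta$, then moving $e_i$ by $\rho$ in the direction $\Pi e_i$ makes $f$ positive. By Lemma~\ref{lem:transport}(ii), safety forces $\norm{\Pi e_i}\le\delta$ for at least $(1-\alpha)N$ indices. The claim follows from $\sum_i(1-\norm{\Pi e_i}^2)=\operatorname{tr}(I-\Pi)\le|S|$.
\end{proof}

\subsection{$F$ Affine in Uncertainty}

\begin{proposition}\longthmtitle{Affine constraints}\label{prop:affine}
Let $\alpha\le1/10$ and $\delta\le1/2$. There are samples for which every $\Delta$-safe set for the affine class has at least $c/(\alpha\delta^2)$ points. For all samples, some set of at most $C\ln(1/(\alpha\delta))/(\alpha\delta^2)$ points is strongly $\Delta$-safe for this class.
\end{proposition}
\begin{proof}
Put $J:=\lfloor1/(4\delta^2)\rfloor$ and $m:=\lfloor J/(5\alpha)\rfloor\ge J$. Take the $N=2m$ samples $\pm e_i$ in $\Rb^m$, and suppose that $|S|\le m/8$. The $J$ smallest diagonal entries of $I-\Pi$ sum to at most $J/8$. Averaging over signs on these coordinates gives a vector $\varepsilon$, with entries $\pm1$ there and zero elsewhere, such that $\norm{\varepsilon-\Pi\varepsilon}^2\le J/8$. Hence $\varepsilon_i(\Pi\varepsilon)_i>1/2$ for at least $J/2$ indices.

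Let $u:=\Pi\varepsilon/\norm{\Pi\varepsilon}$. Since $\norm{\Pi\varepsilon}\le\sqrt J$, at least $J/2>\alpha N$ samples satisfy $\ip u{\data_i}>\delta$. The function $\ip u\cdot-\Delta$ equals $-\Delta$ on $S$ and violates~\eqref{eq:dcp} by Lemma~\ref{lem:transport}(ii). So a safe set has more than $m/8\ge c/(\alpha\delta^2)$ points.

For the second claim, apply Lemma~\ref{lem:margin} with $\nu=\Pbhat$. Together with Lemma~\ref{lem:transport}(i), it bounds the left side of~\eqref{eq:cdcp} by $\max_Sf+\rho+C_0\sqrt{\ln M/(\alpha M)}$. The last term is at most $\delta$ for the stated $M$.
\end{proof}

\subsection{$F$ Concave in Uncertainty}

Let $\alpha\le1/10$ and $\delta\le1/20$. Define $z$ and the dimension $m$ by
\begin{equation}\label{eq:m}
\bar\Phi(z)=2\alpha,\qquad m:=2+\Bigl\lfloor\frac{(1-36\delta^2)z^2}{4\delta^2}\Bigr\rfloor.
\end{equation}
Then $z\ge0.84$. The standard bounds on the Gaussian tail give
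\begin{equation}\label{eq:z}
c\ell\le z^2\le2\ell,\qquad e^{z^2/2}\ge\frac c{\alpha\sqrt\ell}.
\end{equation}
The violated set will be a trimmed spherical cap, translated by $\rho$ along its axis. We first check that the cap has enough mass.

\begin{lemma}\longthmtitle{Mass of a band}\label{lem:band}
For every unit vector $u\in\Rb^m$, we have $\sigma(2\delta<\ip u\xi\le6\delta)\ge7\alpha/4$.
\end{lemma}
\begin{proof}
The density of $\ip u\xi$ is $c_m(1-t^2)^{(m-3)/2}$, where
\[
c_m=\frac{\Gamma(m/2)}{\sqrt\pi\,\Gamma((m-1)/2)}\ge\sqrt{\frac{m-2}{2\pi}}
\]
by log-convexity of $\Gamma$. Put $q:=(m-2)/(1-36\delta^2)$. Since $\ln(1-t^2)\ge-t^2/(1-t^2)$, the density is at least $\sqrt{0.91}\sqrt{q/(2\pi)}\,e^{-qt^2/2}$ on $[0,6\delta]$.

The number $z':=2\delta\sqrt q$ satisfies $0.69\le z^2-0.011\le z'^2\le z^2$. As $\bar\Phi(t)e^{t^2/2}$ is decreasing, the band has mass at least
\[
\sqrt{0.91}\,\bigl(\bar\Phi(z')-\bar\Phi(3z')\bigr)\ge\sqrt{0.91}\,(1-e^{-4z'^2})\,2\alpha.
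\]
The right side exceeds $7\alpha/4$.
\end{proof}

Write each scenario as $s=\norm s\bar s$ with $\bar s$ a unit vector, chosen arbitrarily if $s=0$. For a unit vector $u$ and $\kappa\in(0,2/\Delta)$, let $D(u,\kappa)$ be the set of $\xi$ such that $\ip u\xi>2\delta$ and
\begin{equation}\label{eq:cuts}
\ip{\bar s}{(1-\kappa\delta)u+\kappa\xi}\le\sqrt{2\delta\kappa(2-\kappa\Delta)},\quad\forall s\in S.
\end{equation}
This is an intersection of $|S|+1$ halfspaces. It depends on the directions of the scenarios but not on their norms.

\begin{lemma}\longthmtitle{Tilted separation}\label{lem:separation}
If $\Pbhat(D(u,\kappa))>\alpha$, then there is a concave $1$-Lipschitz $f$ that satisfies $\max_Sf+\Delta<0$ and violates~\eqref{eq:dcp}.
\end{lemma}
\begin{proof}
Fix $s\in S$ and put $a:=u-\kappa s$. Expanding, and using $\Delta=\rho+\delta$, we obtain
\begin{align*}
&\ip a{\xi+\rho u-s}-\tfrac\Delta2(1+\norm a^2)\\
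&\quad=\ip u\xi-\delta+\tfrac\kappa2(2-\kappa\Delta)\norm s^2-\ip s{(1-\kappa\delta)u+\kappa\xi}.
\end{align*}
For $\xi\in D(u,\kappa)$, the right side is strictly larger than
\[
\delta+\tfrac\kappa2(2-\kappa\Delta)\norm s^2-\norm s\sqrt{2\delta\kappa(2-\kappa\Delta)},
\]
which is a perfect square. Therefore
\[
\ip a{\xi+\rho u-s}>\tfrac\Delta2(1+\norm a^2)\ge\Delta\norm a.
\]
Let $K$ be the convex hull of the points $\data_i+\rho u$ with $\data_i\in D(u,\kappa)$. Every $y\in K$ satisfies $\ip a{y-s}>\Delta\norm a$, and hence $\norm{y-s}>\Delta$. Since $K$ is compact and $S$ is finite, $\dist(S,K)>\Delta$.

Take $f:=\eta-\dist(\cdot,K)$ with $0<\eta<\dist(S,K)-\Delta$. This function is positive on $K$, so Lemma~\ref{lem:transport}(ii) applies.
\end{proof}

We can now prove the main result. Its first bound holds for every radius. Its second bound gains a factor of order $\rho^2$ when $\rho$ is large.

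\begin{theorem}\longthmtitle{Concave constraints}\label{thm:lower}
Let $\alpha\le1/10$ and $0<\delta\le1/20$, and let $z,m$ be as in~\eqref{eq:m}. Draw the samples independently from $\sigma$. Almost surely, for all large $N$, every set $S$ that is $\Delta$-safe for the concave class satisfies
\begin{equation}\label{eq:lower1}
|S|>\frac13\exp\Bigl(\frac{(1-6\delta)z^2}{2\delta(\Delta+\sqrt{\Delta^2+4})}\Bigr).
\end{equation}
If moreover $r\ge1/2$ and $\rho\ge C_1\ell^2$, then also
\begin{equation}\label{eq:lower2}
|S|>\frac{\rho^2}\ell\Bigl(\frac{c_1}{\alpha\sqrt\ell}\Bigr)^r.
\end{equation}
Here $c_1\in(0,1)$ and $C_1$ are absolute constants.
\end{theorem}
\begin{proof}
Suppose that $M:=|S|$ is at most the bound in question. We will find $u$ and $\kappa$ such that
\begin{equation}\label{eq:goal}
\sigma(D(u,\kappa))\ge7\alpha/6.
\end{equation}
This suffices for the following reason. Intersections of a bounded number of halfspaces form a Vapnik--Chervonenkis class. So almost surely, for all large $N$, the measures $\Pbhat$ and $\sigma$ differ by less than $\alpha/6$ on all such sets simultaneously~\cite{vc}. Lemma~\ref{lem:separation} then shows that $S$ is not safe.

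\emph{Proof of~\eqref{eq:lower1}.} Take $\kappa:=2/(\Delta+\sqrt{\Delta^2+4})$. Then $\kappa<1$ and $2-\kappa\Delta=1+\kappa^2$. Draw $u$ and $\xi$ independently from $\sigma$, and condition on $2\delta<\ip u\xi\le6\delta$. The vector $w:=(1-\kappa\delta)u+\kappa\xi$ has a rotation invariant law, and
\[
\norm w^2\le1+\kappa^2+12\kappa\delta\le(1+\kappa^2)(1+6\delta).
\]
By~\eqref{eq:cap} and~\eqref{eq:m}, each inequality in~\eqref{eq:cuts} fails with probability at most
\[
\exp\Bigl(-\frac{m\delta\kappa}{1+6\delta}\Bigr)\le\exp\Bigl(-\frac{(1-6\delta)z^2\kappa}{4\delta}\Bigr)\le\frac1{3M}.
\]
Hence, for some $u$, at least two thirds of the band lies in $D(u,\kappa)$. Lemma~\ref{lem:band} gives~\eqref{eq:goal}.

\emph{Proof of~\eqref{eq:lower2}.} Take $\kappa:=1/\Delta$. Then~\eqref{eq:cuts} reads $\ip{\bar s}{\rho u+\xi}\le\sqrt{2\Delta\delta}$. As $2\Delta\delta\ge1/r$, it is implied by
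\begin{equation}\label{eq:split}
\rho\ip{\bar s}u\le\frac{1-\epsilon}{\sqrt r},\qquad\ip{\bar s}\xi\le\frac\epsilon{\sqrt r},\qquad\forall s\in S,
\end{equation}
where $\epsilon:=1/\ell<1/2$. We have $\delta\le1/(2r\rho)\le1/\rho$. For large $C_1$ this gives $36\delta^2\le\epsilon$, and so
\begin{equation}\label{eq:mlow}
m\ge(1-\epsilon)z^2r^2\rho^2.
\end{equation}

We first bound the mass removed by the conditions on $\xi$. Note that $M\le\rho^2\alpha^{-r}$ and $r\ell\ge1$. Hence $\ln(3M/\alpha)\le C(\ln\rho+r\ell)\le Cr\ell\rho$. On the other hand, \eqref{eq:z} and~\eqref{eq:mlow} give
\[
\frac{m\epsilon^2}{2r}\ge\frac{cr\rho^2}\ell\ge cC_1r\ell\rho.
\]
For large $C_1$, it follows from~\eqref{eq:cap} that these conditions remove $\sigma$-mass at most $Me^{-m\epsilon^2/(2r)}\le\alpha/3$. By Lemma~\ref{lem:band}, \eqref{eq:goal} holds for any unit vector $u$ that meets the first set of conditions in~\eqref{eq:split}.

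It remains to find such a vector. Put $b:=(1-\epsilon)^3z\sqrt r$. Suppose that $g\in\Rb^m$ satisfies
\begin{equation}\label{eq:g}
\max_{s\in S}|\ip{\bar s}g|\le b,\qquad\norm g>(1-\epsilon)\sqrt m.
\end{equation}
By~\eqref{eq:mlow}, the vector $u:=g/\norm g$ then has $\rho\ip{\bar s}u\le(1-\epsilon)^{3/2}/\sqrt r$ for all $s$, as required.

Let $g$ be standard Gaussian. Since $b$ is bounded below by a positive absolute constant, \eqref{eq:sidak} shows that the first condition in~\eqref{eq:g} holds with probability at least $\exp(-CMe^{-b^2/2})$. By~\eqref{eq:chi}, the second fails with probability at most $e^{-\epsilon^2m}$. A vector satisfying both therefore exists if
\begin{equation}\label{eq:need}
CM<\epsilon^2m\,e^{b^2/2}.
\end{equation}
Finally, $\epsilon^2m\ge c\rho^2/\ell$, and
\[
b^2/2\ge(1-6\epsilon)rz^2/2\ge rz^2/2-6r.
\]
By~\eqref{eq:z}, the right side of~\eqref{eq:need} is at least $(c\rho^2/\ell)(c/(\alpha\sqrt\ell))^r$. As $r\ge1/2$, inequality~\eqref{eq:need} holds once $c_1$ is small enough.
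\end{proof}

A safe set must serve a whole class of constraints. One might hope to do better with scenarios designed for a single given $F$. The next result shows that this does not help, as long as the scenarios are chosen before the cost.

\begin{proposition}\longthmtitle{One constraint with two decision variables}
Let $\Xi$ be compact, and let the samples be as in Theorem~\ref{thm:lower} with $N$ large. Let $M\ge1$ be an integer not exceeding one of the bounds of that theorem, under its hypotheses. Let $X$ be the unit disc in $\Rb^2$. There is a continuous $F$, convex in $x$ and concave and $1$-Lipschitz in $\xi$, with the following property. For every $S$ with $|S|\le M$, there is a linear cost for which the unique optimizer of the robust scenario program violates~\eqref{eq:dcp}.
\end{proposition}
\begin{proof}
For every tuple $S\in\Xi^M$, Lemma~\ref{lem:separation} and the preceding proof give a function $f$ that violates~\eqref{eq:dcp} and has $\max_Sf+\Delta<0$. This inequality is open in $S$. By compactness, finitely many functions $f_1,\dots,f_J$ serve all tuples. Choose distinct unit vectors $v_1,\dots,v_J\in\Rb^2$, and define
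\[
F(x,\xi):=\min_\lambda\Bigl\{\sum_j\lambda_jf_j(\xi)+B\Bigl\|x-\sum_j\lambda_jv_j\Bigr\|\Bigr\},
\]
where $\lambda$ ranges over the probability simplex. The function $F$ is convex in $x$, being the partial minimum of a jointly convex function. It is concave and $1$-Lipschitz in $\xi$, being a minimum of such functions.

Taking the inner product with $v_i$ shows that $\norm{v_i-\sum_j\lambda_jv_j}\ge\gamma(1-\lambda_i)$ for some $\gamma>0$. The $f_j$ are bounded on $\Xi$, so $F(v_i,\cdot)=f_i$ for all $i$ when $B$ is large. Given $S$, choose $i$ with $\max_Sf_i+\Delta<0$. Then $v_i$ is feasible for the scenario program, and it is the unique minimizer of $-\ip{v_i}x$ over $X$.
\end{proof}

\section{Comparison of the Bounds}

We now combine the results for the concave class. Recall that $r=1/(\Delta^2-\rho^2)$.

\begin{theorem}\longthmtitle{Scenario complexity at small risk levels}\label{thm:sharp}
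Fix $\theta>0$ and $p\ge1$, and let $\alpha\to0$.
\begin{enumerate}
\item If $\Delta^2\ge\rho^2+2$ and $\delta\le1/2$, then
\[
\frac c{\alpha\delta^2}\le\Mst(\Delta)\le\frac C{\alpha\delta^2}\ln\frac1{\alpha\delta}.
\]
\item If $\Delta^2=\rho^2+1/k+1/\ell$ for a fixed integer $k\ge1$, then there are $c_k,C_k>0$ such that, for all small $\alpha$,
\[
c_k\,\ell^{-1-k/2}\le\frac{\Mst(\Delta)}{\theta^2\alpha^{-k-2/p}}\le C_k\,\ell^3.
\]
\item Uniformly over all margins with $r\ge1/2$,
\begin{align*}
\ln\Mst(\Delta)&\ge(1-o(1))\,(r+2/p)\,\ell,\\
\ln\Mst(\Delta)&\le(1+o(1))\,(r+1+2/p)\,\ell.
\end{align*}
In particular, if $r\to\infty$ at any rate, then
\[
\boxed{\ \ln\Mst(\Delta)=(1+o(1))\,\frac{\alpha^{1/p}\ln(1/\alpha)}{2\theta\delta}.\ }
\]
\end{enumerate}
\end{theorem}
\begin{proof}
For small $\alpha$ we have $\rho\ge\max\{20,C_1\ell^2\}$, and $\ln\rho=\ell/p+\ln\theta$. If $r\ge1/2$, then $\delta\le1/\rho$, so~\eqref{eq:lower2} applies.

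For (i), the lower bound is Proposition~\ref{prop:affine}, since affine functions are concave. The upper bound is~\eqref{eq:count} with $k=1$, where $\eta\ge(\Delta^2-\rho^2)/2\ge\rho\delta$.

For (ii), the upper bound is~\eqref{eq:count} with $\eta=1/\ell$. For the lower bound, note that $r\ge1/2$ and $k-k^2/\ell\le r\le k$. Thus $\alpha^{-r}\ge e^{-k^2}\alpha^{-k}$, and~\eqref{eq:lower2} gives the claim.

For (iii), the lower bound is the logarithm of~\eqref{eq:lower2}. For the upper bound, take $k:=\lceil r+1/\ell\rceil$, so that $\eta\ge1/(rk\ell)$. Then~\eqref{eq:count} gives
\begin{equation}\label{eq:logupper}
\ln\Mst(\Delta)\le(r+1)\ell+2\ln(1+\rho)+O\bigl(\ln(2+r\ell)\bigr),
\end{equation}
with an implied constant depending only on $\theta$. The last statement follows because $r=(1+o(1))/(2\rho\delta)$.
\end{proof}

For $p=1$, part (ii) describes an explicit trade-off. An excess margin $\delta$ of about $\alpha/(2k\theta)$ over the margin of~\cite{hota} costs about $\theta^2\alpha^{-k-2}$ scenarios. In the worst case, no placement of scenarios improves on random averages of $k$ samples by more than a polylogarithmic factor.

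\begin{remark}\longthmtitle{Fixed risk level}
{\rm Fix $\alpha\le1/10$ and $\theta>0$, and let $\delta\to0$. The derivation of~\eqref{eq:logupper} does not require $\rho$ to be large. Together with~\eqref{eq:lower1}, it shows that every limit point of $\delta\ln\Mst(\rho+\delta)$ lies in
\[
\Bigl[\frac{z^2/2}{\rho+\sqrt{\rho^2+4}},\ \frac\ell{2\rho}\Bigr].
\]
So the number of scenarios is $e^{\Theta(1/\delta)}$ for every positive radius. The endpoints differ by a factor of at most $(1+\rho^{-2})\,2\ell/z^2$, and $2\ell/z^2\to1$ as $\alpha\to0$. \hfill$\bullet$}
\end{remark}

\section{Conclusion}

We studied how far the robust scenario approximation of a Wasserstein DRCCP can be compressed, in the worst case over the dimension and the data. Constraints convex in the uncertainty admit essentially no reduction. For constraints concave in the uncertainty, at a fixed positive radius and small risk level, the number of scenarios is governed by $1/(\Delta^2-\rho^2)$. Averaging samples is then optimal up to polylogarithmic factors at an infinite sequence of margins.

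Two gaps remain. For fixed non-integer $r>1$, we do not know whether the exponent $r+2/p$ of the lower bound can be attained. We have also not determined the leading constant of $\ln\Mst$ when $\rho$ stays bounded.

\end{document}
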